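\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[authoryear]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\indep{{\,\perp\!\!\!\perp\,}}
\newcommand{\Pn}{\mathbb{P}_n}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\logit}{logit}
\allowdisplaybreaks

\begin{document}
\title{\textbf{Robustness of Principal Causal Effects\\ Without Monotonicity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimators of principal causal effects, in a trial or in a target population, can tolerate a wrong model for the post-randomization variable when that variable is binary and monotone. Otherwise its two potential values must be linked by some other cross-world assumption, and current methods based on copulas or odds ratios need this model to be right. In this paper, we determine when robustness can be recovered. For a variable with finitely many values, consider any rule that turns every pair of marginal laws into a joint law, and any continuous division of the marginal laws into two variation independent blocks. We prove that one correct block, whichever it is, suffices for uniformly consistent estimation if and only if the rule fixes the cross-world odds ratios and the blocks are its two matrix-scaling potentials. Under such rules, for discrete or continuous variables, we construct an efficient estimator of transported principal effects that is consistent under any of four combinations of correct models. Two of these allow the fitted law of the post-randomization variable to be wrong in both arms.

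\noindent\textbf{Keywords:} causal inference, doubly robust estimation, generalizability, odds ratio, principal stratification
\end{abstract}

\section{Introduction}

Randomized trials are often asked to answer questions about people who differ from the average participant in two ways. They belong to another population, and they would respond to assignment in a particular manner, for instance by adhering to treatment or by surviving under either arm. \citet{clark} combined principal stratification \citep{frangakis} with transportability to define effects in such groups. Building on \citet{dinglu} and \citet{jiang}, they gave an estimator that is consistent when any two of three components are correct: the participation and assignment probabilities, the law of the post-randomization variable in each arm, and the outcome means.

Their stated aim covers any post-randomization event, but their theorems concern a binary event that treatment can move in only one direction. Many events are not of this kind. Engagement with the care management program that motivated their work \citep{yang} is a matter of degree. A drug that keeps some patients alive may hasten the death of others. In such cases the analyst needs another assumption to link the potential values $C(1)$ and $C(0)$, which are never seen together.

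Several assumptions are in use, including conditional independence \citep{hayden}, copulas \citep{bartolucci,lu}, and a specified odds ratio \citep{tong,chen2026}. With the last two, the available estimators lose their protection against a wrong model for $C$. The odds-ratio estimator of \citet{tong} is \emph{conditionally} doubly robust, meaning that the principal scores must be correct. The copula estimator of \citet{lu} likewise needs a correct principal density. In the related problem of ordinal outcomes, the remainder in Theorem 1 of \citet{heli} contains the squared error of each marginal law. Is this loss the price of leaving monotonicity, or would another assumption, parameterization or estimator avoid it?

We answer this question for all assumptions that determine the joint law from unrestricted marginal laws. Our main result, Theorem \ref{thm:char}, treats variables with finitely many values. It shows that robustness is possible exactly when the assumption fixes the odds ratios between $C(1)$ and $C(0)$. It also shows that there is then essentially one correct pair of things to model: the law of $C(1)$ given $C(0)$, and the law of $C(0)$ given $C(1)$. The theorem ranges over all estimators and imposes no smoothness, or even continuity, on the assumption. As one consequence, no copula other than independence permits robust estimation once the variable has three levels.

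The positive half of the answer holds for arbitrary post-randomization variables. Each of the two cross-world regressions can be fitted separately from trial data by maximizing a concave criterion (Theorem \ref{thm:fit}). Their errors enter the bias of our estimator only through products with other errors (Theorem \ref{thm:eif}). The estimator is therefore consistent under four combinations of correct models, and it can be efficient when one of the two regressions converges arbitrarily slowly (Theorem \ref{thm:asymp}). To our knowledge, these results are new even for a binary variable and no target population.

Several ingredients come from earlier work. Joint laws with given margins and odds ratios go back to \citet{fortet}, \citet{plackett} and \citet{sinkhorn}. Their parameterization by two baseline laws is that of \citet{chen2007}. \citet{tchetgen} used it for doubly robust estimation of an unknown odds ratio from observed pairs; here the odds ratio is given and the pairs are unobserved. The additive projection in our influence function is the first-order term that \citet{harchaoui} found for empirical Schr\"odinger bridges. The existence of doubly robust procedures has been studied by \citet{robinsrot}, \citet{rotnitzky} and \citet{ying}, through conditions on estimating functions or influence functions. Our lower bound uses the mixture device of \citet{robinsritov}. For a binary variable, the geometry behind Theorem \ref{thm:char} is the classical fact that a doubly ruled surface is a plane or a quadric \citep{hilbert}. Our proof for general tables uses a different argument, based on the nonnegativity of probabilities.

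Section \ref{sec:estimands} defines the estimands and Section \ref{sec:id} identifies them. Section \ref{sec:est} contains the characterization and the estimation theory. Section \ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material.

\section{Defining Target Estimands}\label{sec:estimands}

\subsection{Intuition from a Binary Event}\label{sec:intuition}

Suppose $C$ is binary and the odds ratio between $C(1)$ and $C(0)$ given covariates $X$ is a known function $\theta(X)$. Then there are functions $\gamma_1$ and $\gamma_0$ such that
\begin{equation}
\logit P\{C(a)=1\mid C(1-a),X\}=\gamma_a(X)+C(1-a)\log\theta(X),\qquad a=0,1. \label{eq:logit}
\end{equation}
The four stratum probabilities are proportional to $(1,e^{\gamma_1},e^{\gamma_0},\theta e^{\gamma_1+\gamma_0})$. If $\gamma_0$ is held fixed and $\gamma_1$ varies, the table of probabilities moves along a straight line, and the same is true with the roles exchanged.

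Straight lines matter because a finite sample reveals only local averages of a function that varies rapidly with $X$. Along a line, the average margins determine the average table. Knowing either $\gamma_1$ or $\gamma_0$ therefore lets us average away our ignorance of the other. Holding a margin $P\{C(a)=1\mid X\}$ fixed traces a curve unless $\theta=1$, so the usual models do not have this property.

\subsection{Estimands with General Principal Strata}

We observe $n$ independent copies of $(X,R,RA,RC,RY)$. Here $X\in\mathcal X=\mathbb R^d$ holds baseline covariates, $R=1$ marks the trial and $R=0$ the target sample, $A\in\{0,1\}$ is the assigned arm, and $Y\in[-1,1]$ is the outcome. The potential value $C(a)$ lies in a Polish space $\mathcal C_a$. We write $s$ for values of $C(1)$, $t$ for values of $C(0)$, and $U=(C(1),C(0))$ for the principal stratum. For a measurable set $\mathcal U$ of strata with indicator $g(s,t)$, the estimand is
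\[
\tau=E[Y(1)-Y(0)\mid U\in\mathcal U,\,R=0],\qquad\text{where }\ \kappa=P(U\in\mathcal U\mid R=0)>0 .
\]
The choices $\mathcal U=\{(1,0)\}$ and $\mathcal U=\{(1,1)\}$ give the transported complier and survivor effects. For a continuous measure of engagement, one might take $\mathcal U=\{s-t\ge c\}$.

\section{Identification of Principal Effects in the Target Population}\label{sec:id}

\subsection{Identification Assumptions}

Let $\rho(x)=P(R=1\mid X=x)$ and $\pi_a(x)=P(A=a\mid R=1,X=x)$. Let $p_a(x)$ be the law of $C$ given $(A=a,R=1,X=x)$, and write $p=(p_1,p_0)$. Let $\mu_a(x,c)=E[Y\mid A=a,C=c,R=1,X=x]$. Finally, let $Q$ be the law of $X$ given $R=0$, and let $q=P(R=0)$. We often suppress $x$.

\begin{assumption}[Consistency and Treatment Ignorability]\label{a:first}
In the trial, $(C,Y)=(C(A),Y(A))$, and $A\indep(U,Y(1),Y(0))\mid X,R=1$.
\end{assumption}
\begin{assumption}[Positivity]\label{a:pos}
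For some $\delta>0$, the functions $\rho$, $1-\rho$, $\pi_1$ and $\pi_0$ are at least $\delta$.
\end{assumption}
\begin{assumption}[Principal Ignorability]\label{a:pi}
$E[Y(a)\mid U,X,R=1]=E[Y(a)\mid C(a),X,R=1]$ for $a=0,1$.
\end{assumption}
\begin{assumption}[Stratum and Mean Exchangeability]\label{a:exch}
$R\indep U\mid X$, and $E[Y(a)\mid U,X,R]$ does not depend on $R$ for $a=0,1$.
\end{assumption}

These are the conditions of \citet{clark}, written for general $C$ and without monotonicity. They say nothing about the dependence between $C(1)$ and $C(0)$. A \emph{rule} $\Gamma$ supplies this dependence. It measurably assigns to each $x$ and each pair of laws $p$ a joint law $\Gamma_x(p)$ with margins $p_1$ and $p_0$. Independence, rank preservation and every copula are rules.

\begin{assumption}[Cross-World Rule]\label{a:rule}
For a known rule $\Gamma$, the law of $U$ given $X=x$ and $R=1$ is $e(x)=\Gamma_x(p(x))$.
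\end{assumption}

\begin{theorem}[Plug-In Identification]\label{thm:id}
Let $h(s,t)=g(s,t)\{\mu_1(s)-\mu_0(t)\}$. Under Assumptions \ref{a:first}--\ref{a:rule},
\[
\kappa=E_Q\int g\,de,\qquad \tau=\kappa^{-1}E_Q\int h\,de .
\]
\end{theorem}

\subsection{Odds-Ratio Rules and Their Potentials}

Let $K_x(s,t)$ be a known function that, for each $x$, is bounded above and away from zero. The \emph{odds-ratio rule} with kernel $K$ selects the joint law of the form
\begin{equation}
e(ds,dt)=\frac{K(s,t)\,u_1(ds)\,u_0(dt)}{Z},\qquad Z=\iint K\,du_1\,du_0 , \label{eq:or}
\end{equation}
where $u_1$ and $u_0$ are probability measures. We call them the \emph{potentials}. Every pair of margins arises from exactly one pair of potentials (Lemma \ref{lem:pot}). The rule thus places no restriction on the observed data, and the two potentials can be modeled independently. For finite tables, \eqref{eq:or} says that every cross ratio $e_{st}e_{s't'}/(e_{st'}e_{s't})$ equals that of $K$, whatever the margins. Section \ref{sec:intuition} is the case $K=\theta^{st}$, and the same kernel can be used for any bounded numerical $C$.

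Under \eqref{eq:or}, conditional expectations given $C(1)=s$ and given $C(0)=t$ are
\[
T_1f(s)=\frac{\int f(s,t)K(s,t)\,u_0(dt)}{\int K(s,t)\,u_0(dt)},\qquad
T_0f(t)=\frac{\int f(s,t)K(s,t)\,u_1(ds)}{\int K(s,t)\,u_1(ds)} .
\]
A model for $u_0$ is therefore a regression model for $C(0)$ given $C(1)$ and $X$. It may seem impossible to fit without a model for the rest of the table. However, its log-likelihood is a known term plus one term from each arm. In Theorems \ref{thm:fit}, \ref{thm:eif} and \ref{thm:asymp} we assume that Assumptions \ref{a:first}--\ref{a:rule} hold for an odds-ratio rule with $1/M\le K_x\le M$ for all $x$. We write $\|\cdot\|_1$ for the total variation norm.

\begin{theorem}[Separate Identification of the Potentials]\label{thm:fit}
Fix a probability measure $\Lambda$ on $\mathcal C_0$. For bounded $f(x,t)$, let $u^f(x,dt)\propto e^{f(x,t)}\Lambda(dt)$ and
\[
\mathcal L(f)=E\left[\frac{1-A}{\pi_0(X)}f(X,C)-\frac{A}{\pi_1(X)}\log\int K_X(C,t)e^{f(X,t)}\Lambda(dt)\ \Big|\ R=1\right].
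\]
Then $\mathcal L$ is concave. If $u_0=u^{f_0}$ for a bounded $f_0$, then, whatever $u_1$ may be,
\[
\mathcal L(f_0)-\mathcal L(f)\ \ge\ \frac{1}{8M^4}\,E\left[\|u^f-u_0\|_1^2\mid R=1\right].
\]
The same statement holds for $u_1$ with the arms exchanged.
\end{theorem}

In a trial $\pi_a$ is known, so the sample version of $\mathcal L$ involves no other nuisance function. Any bound on the excess risk of a learner for this criterion gives a bound on the error of the fitted potential. In model \eqref{eq:logit}, a control participant contributes $C\gamma_0(X)/\pi_0(X)$ and a treated participant contributes $-\log\{1+\theta^Ce^{\gamma_0(X)}\}/\pi_1(X)$.

\section{Estimation and Efficiency Theory}\label{sec:est}

\subsection{Which Rules Admit Robust Estimation}

In this subsection $C(1)$ takes $m\ge2$ values and $C(0)$ takes $k\ge2$ values. Let $\Omega$ be the set of pairs $p$ of strictly positive probability vectors, and let $\Omega_\eta$ be the subset whose entries are all at least $\eta$. The rule $\Gamma$ is any Borel map from $\mathcal X\times\Omega$ to nonnegative $m\times k$ tables with the prescribed margins.

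\begin{definition}[Split]
A split is a Borel map $(x,p)\mapsto(\alpha_x(p),\beta_x(p))$ that, for each $x$, is a homeomorphism from $\Omega$ onto $H\times H'$. Here $H$ and $H'$ are open subsets of Euclidean spaces of positive dimension.
\end{definition}

A split is a way of dividing the law of $C$ in the two arms into two variation independent nuisance functions. The margins form a split, and so do the potentials of any odds-ratio rule. The two blocks may have any dimensions, and each may involve both arms.

Fix the law of $(X,R,RA)$, with $X$ nonatomic. Choose a single stratum $\mathcal U=\{(s,t)\}$, outcome means $\mu_1$ and $\mu_0$, a number $\eta>0$, and a Borel guess $\tilde p:\mathcal X\to\Omega_\eta$. Let $\mathcal P$ be the class of laws with this design and these outcome means that satisfy Assumptions \ref{a:first}--\ref{a:rule}, have $\kappa\ge\eta$ and $p(x)\in\Omega_\eta$ for all $x$, and obey
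\[
\alpha_x(p(x))=\alpha_x(\tilde p(x))\ \text{ for all }x,\qquad\text{or}\qquad \beta_x(p(x))=\beta_x(\tilde p(x))\ \text{ for all }x .
\]

\begin{definition}[Robust Rule]
A rule is robust under a split if, for every such class $\mathcal P$, there are estimators $\hat\tau_n$ with $\sup_{P\in\mathcal P}P(|\hat\tau_n-\tau|>c)\to0$ for all $c>0$.
\end{definition}

This is a weak form of double robustness. The estimator may use the true covariate distribution, participation and assignment probabilities, and outcome means. One of its two guesses is exactly right, and no rate is required. Uniformity is what gives the definition content, since a universally consistent regression estimator achieves pointwise consistency for any continuous rule without using a model.

\begin{theorem}[Characterization of Robust Rules]\label{thm:char}
A rule $\Gamma$ is robust under a split $(\alpha,\beta)$ if and only if, for $Q$-almost every $x$,
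\begin{enumerate}
\item $\Gamma_x$ is an odds-ratio rule, and
\item one of $\alpha_x$ and $\beta_x$ is a one-to-one function of the potential $u_1$, and the other is a one-to-one function of $u_0$.
\end{enumerate}
Otherwise there are a class $\mathcal P$ and a constant $c>0$ such that, for every $n$,
\begin{equation}
\inf_{\hat\tau_n}\ \sup_{P\in\mathcal P}P(|\hat\tau_n-\tau|>c)\ \ge\ 1/2 . \label{eq:lower}
\end{equation}
When $m=k=2$, such a class exists for each of the four strata.
\end{theorem}

Taking $\rho$ constant gives the same result for effects in the trial population. The second condition explains the earlier findings on conditional robustness. Since $p_1(s)\propto u_1(s)\sum_tK(s,t)u_0(t)$, the margins satisfy that condition only when $K$ has rank one. In every other case, no estimator can be doubly robust with respect to models for the two margins.

\begin{corollary}[Copulas]\label{cor:copula}
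Let $\Gamma$ be generated by a fixed copula. If $m=k=2$, it is robust under some split if and only if the copula is a Plackett copula with odds ratio in $(0,\infty)$. If $\max(m,k)\ge3$, it is robust under some split if and only if the copula is the independence copula.
\end{corollary}

The characterization also constrains rules for continuous variables.

\begin{corollary}[General State Spaces]\label{cor:cont}
Let $\mathcal C_1=\mathcal C_0$ be an infinite compact metric space. Let $\Gamma$ be a rule that does not depend on $x$ and is weakly continuous in $p$. Suppose that its restriction to every pair of finite supports, each with at least two points, is robust under some split. Then $\Gamma$ is an odds-ratio rule with a continuous positive kernel, for all pairs of margins.
\end{corollary}

\subsection{Efficient Influence Function}

We return to general $C$ and an odds-ratio rule. By Lemma \ref{lem:dec}, every bounded $f(s,t)$ has a unique decomposition into bounded terms
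\begin{equation}
f(s,t)=b^f+b_1^f(s)+b_0^f(t)+d^f(s,t),\qquad b^f=\int f\,de,\quad \int b_a^f\,dp_a=0,\quad T_ad^f\equiv0 . \label{eq:dec}
\end{equation}
For finite $C$ this is a two-way analysis of variance with weights $e$, and $d^f$ is the interaction. For binary $C$,
\[
d^f(s,t)=\frac{(-1)^{s+t}\,(f_{11}-f_{10}-f_{01}+f_{00})}{e_{st}\sum_{s',t'}e_{s't'}^{-1}} .
\]
Let $I_a=R\,I(A=a)$ and $w_a=(1-\rho)/(\rho\pi_a)$. Let $r_a=T_ag$, which is the probability of belonging to $\mathcal U$ given $C(a)$ and $X$. Define
\begin{align*}
\phi&=(1-R)\,b^h+\sum_{a=0}^1I_aw_a\Big[b_a^h(C)+(2a-1)\,r_a(C)\{Y-\mu_a(C)\}\Big],\\
\lambda&=(1-R)\,b^g+\sum_{a=0}^1I_aw_a\,b_a^g(C).
\end{align*}
A hat on any quantity means that it is computed from working values $(\hat w_a,\hat u_a,\hat\mu_a)$. These are arbitrary, except that $0\le\hat w_a\le\delta^{-2}$, $|\hat\mu_a|\le1$, and each $\hat u_a(x)$ is a probability measure. In particular, $\hat b^h$, $\hat b_a^h$ and $\hat d^h$ decompose $\hat h$ under $\hat e$. Put
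\[
\varepsilon_{u_a}^2=E_Q\|\hat u_a-u_a\|_1^2,\qquad
\varepsilon_{\mu_a}^2=E_Q\int(\hat\mu_a-\mu_a)^2dp_a,\qquad
\varepsilon_w^2=\sum_aE_Q(\hat w_a-w_a)^2,
\]
and
\[
\mathcal R=\varepsilon_{u_1}\varepsilon_{u_0}+\varepsilon_{u_0}\varepsilon_{\mu_1}+\varepsilon_{u_1}\varepsilon_{\mu_0}
+\varepsilon_w(\varepsilon_{u_1}+\varepsilon_{u_0}+\varepsilon_{\mu_1}+\varepsilon_{\mu_0}).
\]
Constants implied by $\lesssim$ depend only on $M$ and $\delta$.

\begin{theorem}[Exact Bias and Efficient Influence Function]\label{thm:eif}
For fixed working values, let $J_a=\int\{\hat b_a^h+(2a-1)\hat r_a(\mu_a-\hat\mu_a)\}\,dp_a$. Then
\begin{align}
\frac{E[\hat\phi-\phi]}{q}=E_Q\bigg[&-\frac1Z\iint \hat d^h K\,d(u_1-\hat u_1)\,d(u_0-\hat u_0)\nonumber\\
&+\sum_a(2a-1)\int(\hat r_a-r_a)(\mu_a-\hat\mu_a)\,dp_a+\sum_a\Big(\frac{\hat w_a}{w_a}-1\Big)J_a\bigg]. \label{eq:bias}
\end{align}
The same identity holds for $\hat\lambda-\lambda$, with $g$ in place of $h$ and all terms in $\mu_a-\hat\mu_a$ deleted. Both biases are $\lesssim\mathcal R$ in absolute value. The efficient influence function (EIF) of $\tau$ in the nonparametric model is
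\[
\varphi=(\phi-\tau\lambda)/(q\kappa).
\]
\end{theorem}

The EIF does not depend on the parameterization, so for binary $C$ this is the transported counterpart of the one in \citet{tong}. The new feature is the first term of \eqref{eq:bias}. Although the table is a nonlinear function of its margins, all of the resulting bias is an exact product of the errors in the two potentials.

\subsection{EIF-Based Estimation and Asymptotic Results}

Our estimator is $\hat\tau=\Pn\hat\phi/\Pn\hat\lambda$, where $\Pn$ is the sample average. We take the working values to be fitted on an independent sample. Cross-fitting with a fixed number of folds is handled by applying the same argument within each fold.

\begin{theorem}[Multiple Robustness and Efficiency]\label{thm:asymp}
If $\mathcal R=o_p(1)$, then $\hat\tau-\tau=O_p(n^{-1/2}+\mathcal R)$. In particular, $\hat\tau$ is consistent if the errors $\varepsilon$ tend to zero in probability for any one of the following sets:
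\begin{enumerate}
\item the weights $w$ and both potentials;
\item the weights $w$, the potential $u_1$ and the outcome mean $\mu_1$;
\item the weights $w$, the potential $u_0$ and the outcome mean $\mu_0$;
\item both potentials and both outcome means.
\end{enumerate}
If all five errors are $o_p(1)$ and $\mathcal R=o_p(n^{-1/2})$, then $\hat\tau-\tau=\Pn\varphi+o_p(n^{-1/2})$. The estimator then attains the efficiency bound $E\varphi^2$, which is consistently estimated by $\Pn(\hat\phi-\hat\tau\hat\lambda)^2/(\Pn\hat\lambda)^2$.
\end{theorem}

Under conditions 2 and 3 one potential is arbitrary, so in general the fitted law of $C$ is wrong in both arms. Efficiency also needs no fourth-root rate for these laws. For example, if $w$, $u_0$ and $\mu_0$ are estimated at the parametric rate, it is enough that $\hat u_1$ and $\hat\mu_1$ be consistent.

The theorem also covers departures from principal ignorability. Take the pair $(C,Y)$ as the post-randomization variable, with Assumption \ref{a:exch} applied to the enlarged stratum. Assumption \ref{a:pi} then holds automatically and $\mu_a(c,y)=y$ is known. The kernel may now link each outcome to the other arm's value of $C$, in the spirit of the selection model of \citet{gilbert}. The resulting sensitivity analysis is consistent when any two of $w$, $u_1$ and $u_0$ are correct. The same triple robustness holds for $\Pn\hat\lambda/\Pn(1-R)$ as an estimator of a cross-world probability $\kappa$, such as the probability of benefit.

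\section{Discussion}\label{sec:disc}

The choice of cross-world assumption is usually discussed as a matter of interpretation. We have shown that it also decides whether robust estimation is possible. Fixed odds ratios permit it, through one pair of nuisance functions, and no other rule does. This is no evidence that a given kernel is true. The kernel is not identified and should be varied in a sensitivity analysis.

The results also show what is special about monotonicity for a binary event. It corresponds formally to $K(0,1)=0$. Every function on the three remaining strata is additive, so the interaction in \eqref{eq:bias} vanishes. This is why the estimator of \citet{clark} can tolerate an entirely wrong model for $C$. The cost is the testable restriction $p_1(1)\ge p_0(1)$. No rule defined for all margins can match that protection, as we note after Lemma \ref{lem:mix}.

Some questions remain. We have not classified assumptions that restrict the margins, such as monotonicity for an ordinal variable, or weaker notions of robustness based on three or more blocks. Our constants deteriorate as the kernel approaches zero. The criterion in Theorem \ref{thm:fit} uses the assignment probabilities, so in an observational study the fitted potentials would inherit errors in the propensity model. The variance estimator in Theorem \ref{thm:asymp} is justified only when all nuisance estimators are consistent. Finally, our results are theoretical, and we have not studied finite-sample performance.

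\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

\section{Supplementary Material Organization}

Section \ref{s:id} establishes basic facts about odds-ratio rules and proves Theorems \ref{thm:id} and \ref{thm:fit}. Sections \ref{s:eif} and \ref{s:asymp} prove Theorems \ref{thm:eif} and \ref{thm:asymp}. Section \ref{s:char} proves Theorem \ref{thm:char} and its corollaries. The central step is Lemma \ref{lem:rigid}.

\section{Identification}\label{s:id}

\begin{proof}[Proof of Theorem \ref{thm:id}]
By Assumptions \ref{a:exch} and \ref{a:rule}, $U$ has law $e(X)$ given $X$ and $R=0$. By Assumptions \ref{a:exch}, \ref{a:pi} and \ref{a:first}, in that order, $E[Y(a)\mid U,X,R=0]=\mu_a(X,C(a))$. Both formulas follow by iterated expectation.
\end{proof}

We use two elementary facts when $1/M\le K\le M$. First, if $\nu$ and $\nu'$ are probability measures and $1/M\le v\le M$, then
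\begin{equation}
\left\|\frac{v\,\nu}{\int v\,d\nu}-\frac{v\,\nu'}{\int v\,d\nu'}\right\|_1\le\frac{2\|v(\nu-\nu')\|_1}{\int v\,d\nu}\le2M^2\|\nu-\nu'\|_1 . \label{eq:tilt}
\end{equation}
Second, every conditional law defining $T_a$ is at least $M^{-2}u_{1-a}$. Write $\osc f=\sup f-\inf f$ and $\varrho=1-M^{-2}$. Then
\begin{equation}
\osc(T_af)\le\varrho\,\osc f\qquad\text{for bounded $f$ on }\mathcal C_{1-a}. \label{eq:doeblin}
\end{equation}
The next lemma is classical. Its contraction proof follows the idea of \citet{franklin}.

\begin{lemma}[Potentials]\label{lem:pot}
For each $p$, exactly one pair $(u_1,u_0)$ gives \eqref{eq:or} the margins $p$. This pair is measurable in $x$ when $K$ and $p$ are. If $|\log dp_a'/dp_a|\le\epsilon\le1$ for $a=0,1$, then the potentials of $p'$ satisfy $\|u_a'-u_a\|_1\lesssim\epsilon$.
\end{lemma}

\begin{proof}
Let $\Phi_1(\zeta)(s)=-\log\int K(s,t)e^{\zeta(t)}p_0(dt)$, and define $\Phi_0$ symmetrically. The law \eqref{eq:or} has margins $p$ exactly when $u_a\propto e^{\zeta_a}p_a$ for bounded functions satisfying $\zeta_a=\Phi_a(\zeta_{1-a})$ up to constants.

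The derivative of $\Phi_a$ at $\zeta$ is $-T_a$, computed with $u_{1-a}\propto e^\zeta p_{1-a}$. By \eqref{eq:doeblin}, the system is a $\varrho$-contraction on pairs of bounded functions modulo constants, with norm $\max_a\osc\zeta_a$. It has a unique fixed point. That point is a limit of iterates and so is measurable in $x$.

Replacing $p$ by $p'$ changes each $\Phi_a$ by at most $2\epsilon$ in oscillation. The fixed point therefore moves by at most $2M^2\epsilon$, and $\osc\log(du_a'/du_a)\le2(M^2+1)\epsilon$.
\end{proof}

\begin{lemma}[Additive Decomposition]\label{lem:dec}
The decomposition \eqref{eq:dec} exists and is unique, and $\sup|b_a^f|\le M^2\osc f$.
\end{lemma}

\begin{proof}
The conditions $T_ad^f\equiv0$ read
\begin{equation}
b_a^f=T_a(f-b_{1-a}^f)-b^f,\qquad a=0,1. \label{eq:fixed}
\end{equation}
The right side maps pairs of bounded centered functions to such pairs, and it is a $\varrho$-contraction in $\max_a\osc$. Its fixed point satisfies $\max_a\osc b_a^f\le\osc f+\varrho\max_a\osc b_a^f$. A centered function is bounded by its oscillation.
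\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fit}]
The first term of $\mathcal L$ is linear in $f$, and the logarithm of an integral of exponentials is convex. Hence $\mathcal L$ is concave. The potential $u^f$ implies a conditional law $\nu_s^f$ for $C(0)$ given $C(1)=s$, whose log density with respect to $\Lambda$ is
\[
\log K(s,t)+f(t)-\log\int K(s,t')e^{f(t')}\Lambda(dt').
\]
By Assumption \ref{a:first}, the mean of this expression at $(s,t)=U$ in the trial is $\mathcal L(f)$ plus a term free of $f$. Since $\nu_s^{f_0}$ is the true conditional law,
\[
\mathcal L(f_0)-\mathcal L(f)=E\left[\mathrm{KL}\big(\nu^{f_0}_{C(1)}\,\big\|\,\nu^f_{C(1)}\big)\mid R=1\right].
\]
Pinsker's inequality bounds the divergence below by $\frac12\|\nu_s^{f_0}-\nu_s^f\|_1^2$. By \eqref{eq:tilt} with $v=1/K(s,\cdot)$, we have $\|u^f-u_0\|_1\le2M^2\|\nu_s^{f}-\nu_s^{f_0}\|_1$ for every $s$.
\end{proof}

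\section{EIF Derivation}\label{s:eif}

\begin{proof}[Proof of Theorem \ref{thm:eif}]
\emph{The identity.} Since $E[I_a\mid X]=(1-\rho)/w_a$,
\[
E[\hat\phi\mid X]=(1-\rho)\Big\{\hat b^h+\sum_a\frac{\hat w_a}{w_a}J_a\Big\},\qquad E[\phi\mid X]=(1-\rho)\,b^h .
\]
Integrating the working decomposition of $\hat h$ against the true law $e$ gives
\[
\hat b^h+\sum_a\int\hat b_a^h\,dp_a=\int\hat h\,de-\int\hat d^h\,de .
\]
The definition of $r_a$ gives $\int\hat h\,de-b^h=\sum_a(2a-1)\int r_a(\hat\mu_a-\mu_a)\,dp_a$. Therefore
\[
\hat b^h+\sum_aJ_a-b^h=-\int\hat d^h\,de+\sum_a(2a-1)\int(\hat r_a-r_a)(\mu_a-\hat\mu_a)\,dp_a .
\]
The conditions $\hat T_a\hat d^h\equiv0$ say that $\int\hat d^hK\,d\hat u_0=0$ for every $s$ and that $\int\hat d^hK\,d\hat u_1=0$ for every $t$. The true and working laws share the kernel $K$, so
\[
Z\int\hat d^h\,de=\iint\hat d^hK\,du_1\,du_0=\iint\hat d^hK\,d(u_1-\hat u_1)\,d(u_0-\hat u_0).
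\]
Thus $E[\hat\phi-\phi\mid X]$ is $1-\rho$ times the bracket in \eqref{eq:bias}. Averaging over $X$ proves the identity. The calculation for $\hat\lambda$ is the same with $\hat h=h=g$ and no outcome residual.

\emph{The bound.} We have $Z\ge1/M$, and $\hat b_a^h$ and $\hat d^h$ are bounded by Lemma \ref{lem:dec}. By \eqref{eq:tilt},
\begin{equation}
\sup|(\hat T_a-T_a)f|\lesssim\|\hat u_{1-a}-u_{1-a}\|_1\sup|f|,\qquad \|\hat e-e\|_1\lesssim\sum_a\|\hat u_a-u_a\|_1 . \label{eq:lip}
\end{equation}
The first inequality bounds $\hat r_a-r_a$. Since $\int\hat b_a^h\,d\hat p_a=0$, the second gives $|J_a|\lesssim\Delta$, where
\[
\Delta(x)=\sum_a\Big\{\|\hat u_a-u_a\|_1+\int|\hat\mu_a-\mu_a|\,dp_a\Big\}.
\]
The Cauchy--Schwarz inequality under $Q$ now bounds both biases by a multiple of $\mathcal R$.

\emph{The EIF.} Let $dP_\epsilon=(1+\epsilon S)\,dP$ for a bounded mean-zero function $S$ of the observed data. By Lemma \ref{lem:pot}, the rule excludes none of these laws, and their nuisance functions are within $O(\epsilon)$ of those of $P$. Apply the bias bound with $P_\epsilon$ as the truth and the nuisance functions of $P$ as working values. This gives
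\[
E_\epsilon\phi_\epsilon=E_\epsilon\phi+O(\epsilon^2)=E\phi+\epsilon E[\phi S]+O(\epsilon^2),
\]
and likewise for $\lambda$. Now $\tau(P_\epsilon)=E_\epsilon\phi_\epsilon/E_\epsilon\lambda_\epsilon$ and $E\lambda=q\kappa$, so the derivative of $\tau(P_\epsilon)$ at zero is $E[\varphi S]$. Since $E\varphi=0$ and bounded scores are dense among mean-zero square-integrable functions, $\varphi$ is the EIF.
\end{proof}

\section{Proofs of Asymptotic Results}\label{s:asymp}

\begin{proof}[Proof of Theorem \ref{thm:asymp}]
Condition on the training sample. The functions $\hat\phi$ and $\hat\lambda$ are bounded by a constant. By Chebyshev's inequality and Theorem \ref{thm:eif}, $\Pn\hat\phi$ and $\Pn\hat\lambda$ are within $O_p(n^{-1/2}+\mathcal R)$ of $q\kappa\tau$ and $q\kappa>0$. This proves the rate. All five errors are bounded, and under each of the four conditions every product in $\mathcal R$ has a vanishing factor. This proves consistency.

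Suppose next that all five errors are $o_p(1)$. We claim that $\hat\phi-\phi$ and $\hat\lambda-\lambda$ tend to zero in $L^2(P)$, in probability. By boundedness and \eqref{eq:lip}, only the differences $D_a=\hat b_a^h-b_a^h$ and their analogues for $g$ need an argument. Subtracting the two versions of \eqref{eq:fixed} gives
\[
D_a=-T_aD_{1-a}+(\hat T_a-T_a)(\hat h-\hat b_{1-a}^h)+T_a(\hat h-h)-(\hat b^h-b^h).
\]
The last three terms have $L^1(p_a)$ norm $\lesssim\Delta$, and also $|\int D_a\,dp_a|\lesssim\Delta$. If $\int f\,dp_{1-a}=0$, then
\[
\|T_af\|_{L^1(p_a)}=\sup_{|\xi|\le1}\int f\;T_{1-a}\xi\;dp_{1-a}\le\varrho\,\|f\|_{L^1(p_{1-a})},
\]
because $T_{1-a}\xi$ is within $\varrho$ of a constant by \eqref{eq:doeblin}. Applying this to the centered version of $D_{1-a}$ yields $\max_a\|D_a\|_{L^1(p_a)}\lesssim\Delta$. As $D_a$ is bounded, $E_Q\int D_a^2\,dp_a\lesssim E_Q\Delta=o_p(1)$. The same argument applies to $g$, which proves the claim.

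Chebyshev's inequality and $\mathcal R=o_p(n^{-1/2})$ now give $\Pn(\hat\phi-\tau\hat\lambda)=\Pn(\phi-\tau\lambda)+o_p(n^{-1/2})$. Dividing by $\Pn\hat\lambda=q\kappa+o_p(1)$ gives the expansion. Consistency of the variance estimator follows from the claim and boundedness.
\end{proof}

\section{Proof of the Characterization}\label{s:char}

\subsection{From Estimators to Mixtures}

Fix $x$, and write $p(\alpha,\beta)$ for the inverse of the split at $x$. Define the fibers
\[
F_\alpha=\{p(\alpha,\beta):\beta\in H'\},\qquad G_\beta=\{p(\alpha,\beta):\alpha\in H\}.
\]
We say that the \emph{mixture condition} holds at $x$ if the following is true for every $(\alpha,\beta)$. Whenever $\nu$ and $\nu'$ are finitely supported probability measures, each carried by $F_\alpha$ or by $G_\beta$,
\begin{equation}
\int p\,d\nu=\int p\,d\nu'\quad\text{implies}\quad\int\Gamma_x\,d\nu=\int\Gamma_x\,d\nu' . \label{eq:mix}
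\end{equation}

\begin{lemma}[Necessity of the Mixture Condition]\label{lem:mix}
If the mixture condition fails on a set of positive $Q$-measure, then \eqref{eq:lower} holds for some $\mathcal P$ and $c>0$. When $m=k=2$, the stratum may be prescribed.
\end{lemma}

\begin{proof}
\emph{Choosing violations measurably.} A violation at $x$ consists of a point $\tilde p=p(\alpha,\beta)$ and two measures $\nu,\nu'$. After exchanging the measures if necessary, there are a cell $(s,t)$ and a rational $\eta>0$ such that $\tilde p$ and all atoms lie in $\Omega_\eta$ and
\begin{equation}
\int\Gamma_x(p)_{st}\,d(\nu-\nu')\ge\eta . \label{eq:gap}
\end{equation}
A nonzero $2\times2$ table with zero margins has no zero entry, so in that case any cell can be used.

There are countably many choices for the cell, for $\eta$, for the numbers of atoms, and for the type of fiber carrying each measure. For each choice, the set of pairs ($x$, violation) is Borel. By the Jankov--von Neumann theorem, a Borel set in a product of Polish spaces has a universally measurable projection and a universally measurable selector \citep[Theorems 18.1 and 21.10]{kechris}. Hence, for one fixed choice, there are a Borel set $B$ with $Q(B)>0$ and Borel violations $(\tilde p(x),\nu_x,\nu_x')$ on $B$. Since $Q$ is nonatomic, we may assume $Q(B)<1$.

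Fix $p^\dagger\in\Omega$ with $p_1^\dagger(s)=p_0^\dagger(t)=3/4$. Every table with these margins has $(s,t)$ entry at least $1/2$. Off $B$, let $\tilde p=p^\dagger$, and let $\nu_x$ and $\nu_x'$ be the point mass at $p^\dagger$. Take $Y(1)=I(X\in B)$ and $Y(0)=0$. If $p(x)=p^\dagger$ off $B$, then
\[
\tau=\frac{\kappa_B}{\kappa_B+\kappa_0},\qquad \kappa_B=\int_B\Gamma_x(p(x))_{st}\,dQ,\qquad \kappa_0=\int_{B^c}\Gamma_x(p^\dagger)_{st}\,dQ>0 .
\]
Decrease $\eta$ so that $p^\dagger\in\Omega_\eta$ and $\kappa_0\ge\eta$. These choices define $\mathcal P$.

\emph{Two priors.} Partition $\mathcal X$ into $N$ sets of equal probability under the law of $X$. Draw an independent uniform variable for each set. For $x$ in that set, use the variable to select an atom $p(x)$ of $\nu_x$ by inverting the cumulative weights. Then $p(x)$ has law $\nu_x$, independently across sets, and every realization defines a law in $\mathcal P$. Construct a second prior from $\nu_x'$ in the same way.

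Suppose the $n$ sampled covariates fall in distinct sets. Given the design variables, the trial values of $C$ are then independent under either prior, with laws given by $\int p\,d\nu_{X_i}=\int p\,d\nu'_{X_i}$. The outcomes are functions of the design variables. So the two marginal laws of the sample assign probabilities to any event that differ by at most $n^2/N$.

Under each prior, $\kappa_B$ is a sum of $N$ independent terms in $[0,1/(qN)]$. Its mean does not depend on $N$, and its variance tends to zero. By \eqref{eq:gap}, the two means differ by at least $\eta Q(B)$. Thus, as $N\to\infty$, $\tau$ converges in prior probability to two distinct constants $\bar\tau>\bar\tau'$.

Let $c=(\bar\tau-\bar\tau')/4$. The events $|\hat\tau_n-\bar\tau|<2c$ and $|\hat\tau_n-\bar\tau'|<2c$ are disjoint. Hence the probabilities of $|\hat\tau_n-\tau|>c$ under the two priors sum to at least $1-o(1)$ as $N\to\infty$ with $n$ fixed. This proves \eqref{eq:lower}.
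\end{proof}

The same proof applies if nothing at all is known about $p$, with $\nu$ and $\nu'$ no longer confined to fibers. Uniform consistency would then force $\Gamma_x$ to be affine for almost every $x$, so that its values would span at most $m+k-1$ dimensions. This is impossible, because for every rule
\begin{equation}
\spn\Gamma_x(\Omega)=\mathbb R^{m\times k}. \label{eq:span}
\end{equation}
Indeed, as $p_1$ and $p_0$ approach point masses at $s$ and $t$, the table must approach the point mass at $(s,t)$.

\subsection{From Mixtures to Odds Ratios}

We now fix $x$ and drop it from the notation. Let $\mathbb L$ be the space of pairs in $\mathbb R^m\times\mathbb R^k$ whose two components have the same sum, which we call the \emph{mass}. Let $\mathbb L_0$ be the subspace of mass zero. Then $\dim\mathbb L=m+k-1$, and $\Omega$ is open in the hyperplane of mass one. By invariance of dimension, $H\times H'$ has the same dimension as $\mathbb L_0$.

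\begin{lemma}[Fibers Cross]\label{lem:cross}
Let $O$ and $O'$ be neighborhoods of $\alpha_0$ and $\beta_0$. Then $\{p(\alpha,\beta_0)-p(\alpha_0,\beta):\alpha\in O,\beta\in O'\}$ contains a neighborhood of zero in $\mathbb L_0$.
\end{lemma}

\begin{proof}
Translate so that $(\alpha_0,\beta_0)=(0,0)$. On a small closed ball about the origin, define
\[
\Psi_v(\alpha,\beta)=p(\alpha,v\beta)-p(0,-(1-v)\beta),\qquad 0\le v\le1 .
\]
Since $p$ is injective, $\Psi_v$ vanishes only at the origin. Its Brouwer degree at zero is therefore the same for all $v$. A continuous injective map has degree $\pm1$ at the image of an interior point \citep[Chapter 3]{lloyd}, and $\Psi_1$ is such a map. So $\Psi_0$ has nonzero degree, and its image contains a neighborhood of zero.
\end{proof}

\begin{lemma}[Rigidity]\label{lem:rigid}
If the mixture condition holds at $x$, then conditions 1 and 2 of Theorem \ref{thm:char} hold at $x$.
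\end{lemma}

\begin{proof}
A \emph{line} of a table is a row or a column, so there are $m+k$ lines. For a real table $z$, let $z|_\ell$ be the vector of entries in line $\ell$, let $\sigma_\ell(z)$ be their sum, and let $\sigma(z)\in\mathbb L$ collect all line sums. Put
\[
e(\alpha,\beta)=\Gamma(p(\alpha,\beta)),\qquad V_\alpha=\spn\Gamma(F_\alpha),\qquad W_\beta=\spn\Gamma(G_\beta).
\]
Each statement below about $V_\alpha$ has a symmetric counterpart for $W_\beta$.

\medskip\noindent\emph{Step 1: The rule is linear on each pair of fibers.}
In any linear relation among points of $F_\alpha$, the coefficients sum to zero. Its positive and negative parts, once normalized, are two mixtures with the same mean. By \eqref{eq:mix}, $\Gamma$ satisfies the same relation. So $\Gamma$ extends from $F_\alpha$ to a linear map $L_\alpha$ from $\spn F_\alpha$ onto $V_\alpha$, with inverse $\sigma$. Define $L_\beta'$ on $\spn G_\beta$ likewise. By \eqref{eq:mix} again, the two maps agree on $\conv F_\alpha\cap\conv G_\beta$.

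For convex sets, the relative interior of a difference is the difference of the relative interiors \citep[Corollary 6.6.2]{rockafellar}. Lemma \ref{lem:cross} therefore provides a point $p_*\in\ri\conv F_\alpha\cap\ri\conv G_\beta$. If $y\in\spn F_\alpha\cap\spn G_\beta$ has mass $c$, then $p_*+\epsilon(y-cp_*)$ lies in both convex hulls for small $\epsilon$. It follows that
\begin{equation}
L_\alpha=L_\beta'\quad\text{on }\spn F_\alpha\cap\spn G_\beta . \label{eq:agree}
\end{equation}
If $z\in V_\alpha$ and $z'\in W_\beta$ have the same line sums, \eqref{eq:agree} gives $z=z'$. Thus $\sigma$ is injective on $V_\alpha+W_\beta$.

\medskip\noindent\emph{Step 2: A table in $V_\alpha$ with nonnegative line sums has nonnegative entries.}
Let $p\in\Omega\cap\spn F_\alpha$. The point $p$ lies in some fiber $G_\beta$, so \eqref{eq:agree} gives $L_\alpha(p)=L_\beta'(p)=\Gamma(p)\ge0$. After scaling, this proves the claim for tables whose line sums are all positive. For the general case, add $\epsilon\,e(\alpha,\beta)$ and let $\epsilon\downarrow0$.

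\medskip\noindent\emph{Step 3: Dimensions and spans.}
Let $O\subset H$ be open, let $\alpha_0\in O$, and let $\beta$ be arbitrary. The space $V_{\alpha_0}+\spn\{e(\alpha,\beta):\alpha\in O\}$ is contained in $V_{\alpha_0}+W_\beta$. By Lemma \ref{lem:cross}, its image under $\sigma$ contains $\mathbb L_0$. The image also contains a point of mass one, so it is all of $\mathbb L$. Since $\sigma$ is injective on $V_{\alpha_0}+W_\beta$, the two spaces coincide and have dimension $m+k-1$.

This has two consequences. First, $V_\alpha$ and $W_\beta$ share the nonzero table $e(\alpha,\beta)$, so
\begin{equation}
\dim V_\alpha+\dim W_\beta\ge m+k\qquad\text{for all }\alpha,\beta . \label{eq:dim}
\end{equation}
Second, the spaces $V_\alpha$ with $\alpha\in O$ together span a space containing every $W_\beta$. By \eqref{eq:span},
\begin{equation}
\spn\bigcup_{\alpha\in O}V_\alpha=\mathbb R^{m\times k}\qquad\text{for every nonempty open }O\subset H . \label{eq:local}
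\end{equation}

\medskip\noindent\emph{Step 4: Each fiber holds many conditional laws fixed.}
Call a line $\ell$ \emph{rigid} on a space of tables if there is a vector $c$ with $z|_\ell=\sigma_\ell(z)\,c$ for all $z$ in the space. Let $\mathcal S(\alpha)$ and $\mathcal S'(\beta)$ be the sets of lines that are rigid on $V_\alpha$ and on $W_\beta$. We claim that
\begin{equation}
\text{the functionals $\sigma_\ell$, $\ell\in\mathcal S(\alpha)$, span the dual space of $V_\alpha$.} \label{eq:dual}
\end{equation}
Consider the polyhedral cone $\{z\in V_\alpha:\sigma_\ell(z)\ge0\text{ for all }\ell\}$. It has $e(\alpha,\beta)$ as an interior point, and it is pointed because $\sigma$ is injective on $V_\alpha$. Hence the functionals $\sigma_\ell$ that define its facets span the dual of $V_\alpha$.

On the facet defined by $\sigma_\ell$, the entries in line $\ell$ sum to zero and, by Step 2, are nonnegative. So they all vanish. The facet spans the kernel of $\sigma_\ell$ in $V_\alpha$, and therefore $z\mapsto z|_\ell$ factors through $\sigma_\ell$. Thus $\ell$ is rigid, which proves \eqref{eq:dual}. In particular,
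\begin{equation}
|\mathcal S(\alpha)|\ge\dim V_\alpha,\qquad |\mathcal S'(\beta)|\ge\dim W_\beta . \label{eq:count}
\end{equation}

\medskip\noindent\emph{Step 5: The two blocks divide the lines between them.}
Call $e|_\ell/\sigma_\ell(e)$ the \emph{profile} of line $\ell$. Then $\ell\in\mathcal S(\alpha)$ exactly when its profile in $e(\alpha,\beta)$ does not depend on $\beta$. For fixed $\beta$, the table $e(\alpha,\beta)=L_\beta'(p(\alpha,\beta))$ is continuous in $\alpha$. So $\{\alpha:\ell\in\mathcal S(\alpha)\}$ is closed for each $\ell$. Choose $\alpha_0$ to minimize $|\mathcal S(\alpha)|$, and put $\mathcal S=\mathcal S(\alpha_0)$. By closedness, $\mathcal S(\alpha)\subset\mathcal S$ on an open neighborhood $O$ of $\alpha_0$. By minimality, $\mathcal S(\alpha)=\mathcal S$ on $O$.

Suppose $\ell\in\mathcal S\cap\mathcal S'(\beta)$ for some $\beta$. For $\alpha\in O$ and any $\beta'$, the profiles of $\ell$ at $(\alpha,\beta')$, $(\alpha,\beta)$ and $(\alpha_0,\beta)$ are then equal. By \eqref{eq:local}, $\ell$ is rigid on all of $\mathbb R^{m\times k}$. This is false, since a line has at least two entries.

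Hence $\mathcal S'(\beta)\subset\mathcal S^c$ for every $\beta$. By \eqref{eq:dim} and \eqref{eq:count},
\[
m+k\le\dim V_{\alpha_0}+\dim W_\beta\le|\mathcal S|+|\mathcal S'(\beta)|\le m+k .
\]
So $\mathcal S'(\beta)=\mathcal S^c$ and $\dim W_\beta=|\mathcal S^c|$ for every $\beta$. Since $\mathcal S'$ is constant on the open set $H'$, we can repeat the argument with the blocks exchanged. This gives $\mathcal S(\alpha)=\mathcal S$ and $\dim V_\alpha=|\mathcal S|$ for every $\alpha$. By \eqref{eq:dual}, the functionals $\sigma_\ell$ with $\ell\in\mathcal S$ are linearly independent on each $V_\alpha$.

\medskip\noindent\emph{Step 6: One block takes the rows and the other takes the columns.}
Suppose $\mathcal S$ contains both row $s$ and column $t$. On each $V_\alpha$, the entry $z_{st}$ is then a multiple of each of two independent functionals, so it vanishes. This contradicts \eqref{eq:span}. The same reasoning applies to $\mathcal S^c$. Both sets are nonempty, so one consists of all the rows and the other of all the columns. Exchanging the blocks if necessary, we can write
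\[
e_{st}(\alpha,\beta)=p_1(s)\,c_{st}(\alpha)=p_0(t)\,c'_{st}(\beta),\qquad\text{where }p=p(\alpha,\beta).
\]
If $e_{st}$ vanished at one point, then $c_{st}(\alpha)=0$ for some $\alpha$. This would force $c_{st}'(\beta)=0$ for every $\beta$, again contradicting \eqref{eq:span}. So all entries are positive.

The margins cancel from a cross ratio. Each cross ratio is thus a function of $\alpha$ alone and also of $\beta$ alone, so it is constant. Therefore $\Gamma$ is an odds-ratio rule. The row profiles determine $u_0$ and the column profiles determine $u_1$. Hence $u_0$ is a function of $\alpha$ and $u_1$ is a function of $\beta$. Both functions are one-to-one, because $(\alpha,\beta)\mapsto(u_0,u_1)$ is.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:char} and Its Corollaries}

\begin{proof}[Proof of Theorem \ref{thm:char}]
If conditions 1 and 2 do not hold almost everywhere, Lemma \ref{lem:rigid} shows that the mixture condition does not either. Lemma \ref{lem:mix} then gives \eqref{eq:lower}.

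Conversely, suppose both conditions hold almost everywhere. As a Borel kernel take $K_x=\Gamma_x(p^\circ)$, where $p^\circ$ is the pair of uniform laws. Given $\mathcal P$, compute $\hat\phi$ and $\hat\lambda$ from the true $w_a$ and $\mu_a$ and the potentials of $\tilde p$. Set both to zero outside $\mathcal X_M=\{x:\min_{s,t}K_x(s,t)\ge1/M\}$.

Under any law in $\mathcal P$, at least one working potential is correct at almost every $x$. The proof of \eqref{eq:bias} is pointwise in $x$, so the conditional bias vanishes on $\mathcal X_M$. Uniformly over $\mathcal P$, the averages $\Pn\hat\phi$ and $\Pn\hat\lambda$ therefore have bias $O(Q(\mathcal X_M^c))$. By Lemma \ref{lem:dec}, they have variance $O(M^4/n)$. Both quantities tend to zero when $M=n^{1/8}$. Since $\kappa\ge\eta$, the ratio is uniformly consistent.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:copula}]
By Lemma \ref{lem:pot}, the potentials of an odds-ratio rule form a split. So a rule is robust under some split exactly when it is an odds-ratio rule. For $m=k=2$, a constant cross ratio is the defining equation of the Plackett family. Independence is the odds-ratio rule with $K\equiv1$.

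Now let $m\ge3$, suppose the copula generates an odds-ratio rule, and fix $p_0$. Under a copula, the profile of the first row depends on $p_1$ only through $p_1(1)$, and that of the last row only through $p_1(m)$. Under an odds-ratio rule, either profile determines the other. Since $m\ge3$, any two values of $p_1(1)$ are compatible with a common small value of $p_1(m)$. So the first profile does not depend on $p_1$. Letting $p_1(1)\to1$ shows that it equals $p_0$. The value of the copula at the arbitrary point $(p_1(1),p_0(1))$ is therefore $p_1(1)p_0(1)$. The case $k\ge3$ is symmetric.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cont}]
By Theorem \ref{thm:char}, $\Gamma$ has constant positive cross ratios on each pair of finite supports. For $s\ne s'$ and $t\ne t'$, let $\theta(s,s';t,t')$ be the cross ratio for the supports $\{s,s'\}$ and $\{t,t'\}$. Set $\theta=1$ if $s=s'$ or $t=t'$.

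Sending the mass of all other points to zero shows, by weak continuity, that $\theta$ is also the cross ratio on any larger finite supports. Hence $\theta(s,s';t,t')=\theta(s,s'';t,t')\,\theta(s'',s';t,t')$, and similarly in the second pair of arguments. Weak continuity makes $\theta$ continuous where $s\ne s'$ and $t\ne t'$. Factoring through points $s''\notin\{s,s'\}$ and $t''\notin\{t,t'\}$ shows that it is continuous everywhere.

Fix $s_0$ and $t_0$, and put $K(s,t)=\theta(s,s_0;t,t_0)$. This kernel is continuous and positive, and its cross ratios are $\theta$. So $K^{-1}\Gamma(p)$ is a product measure whenever $p$ is finitely supported. Such pairs are weakly dense, and weak limits of product measures are product measures. Thus $\Gamma(p)$ has the form \eqref{eq:or} for every $p$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Bartolucci and Grilli(2011)]{bartolucci}
Bartolucci, F. and Grilli, L. (2011). Modeling partial compliance through copulas in a principal stratification framework. \emph{Journal of the American Statistical Association}, 106:469--479.

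\bibitem[Chen(2007)]{chen2007}
Chen, H.~Y. (2007). A semiparametric odds ratio model for measuring association. \emph{Biometrics}, 63:413--421.

\bibitem[Chen et~al.(2026)]{chen2026}
Chen, X., Harhay, M.~O., and Li, F. (2026). Beyond principal ignorability: Sharp sensitivity bounds for principal stratification. arXiv:2606.01669.

\bibitem[Clark et~al.(2024)]{clark}
Clark, J.~M., Rott, K.~W., Hodges, J.~S., and Huling, J.~D. (2024). Transportability of principal causal effects. arXiv:2405.04419.

\bibitem[Ding and Lu(2017)]{dinglu}
Ding, P. and Lu, J. (2017). Principal stratification analysis using principal scores. \emph{Journal of the Royal Statistical Society, Series B}, 79:757--777.

\bibitem[Fortet(1940)]{fortet}
Fortet, R. (1940). R\'esolution d'un syst\`eme d'\'equations de M. Schr\"odinger. \emph{Journal de Math\'ematiques Pures et Appliqu\'ees}, 19:83--105.

\bibitem[Frangakis and Rubin(2002)]{frangakis}
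Frangakis, C.~E. and Rubin, D.~B. (2002). Principal stratification in causal inference. \emph{Biometrics}, 58:21--29.

\bibitem[Franklin and Lorenz(1989)]{franklin}
Franklin, J. and Lorenz, J. (1989). On the scaling of multidimensional matrices. \emph{Linear Algebra and its Applications}, 114--115:717--735.

\bibitem[Gilbert et~al.(2003)]{gilbert}
Gilbert, P.~B., Bosch, R.~J., and Hudgens, M.~G. (2003). Sensitivity analysis for the assessment of causal vaccine effects on viral load in HIV vaccine trials. \emph{Biometrics}, 59:531--541.

\bibitem[Harchaoui et~al.(2024)]{harchaoui}
Harchaoui, Z., Liu, L., and Pal, S. (2024). Asymptotics of discrete Schr\"odinger bridges via chaos decomposition. \emph{Bernoulli}, 30:1945--1970.

\bibitem[Hayden et~al.(2005)]{hayden}
Hayden, D., Pauler, D.~K., and Schoenfeld, D. (2005). An estimator for treatment comparisons among survivors in randomized trials. \emph{Biometrics}, 61:305--310.

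\bibitem[He and Li(2026)]{heli}
He, P. and Li, F. (2026). Causal inference with ordinal outcomes: copula-based identification, estimation and sensitivity analysis. arXiv:2605.11415.

\bibitem[Hilbert and Cohn-Vossen(1952)]{hilbert}
Hilbert, D. and Cohn-Vossen, S. (1952). \emph{Geometry and the Imagination}. Chelsea.

\bibitem[Jiang et~al.(2022)]{jiang}
Jiang, Z., Yang, S., and Ding, P. (2022). Multiply robust estimation of causal effects under principal ignorability. \emph{Journal of the Royal Statistical Society, Series B}, 84:1423--1445.

\bibitem[Kechris(1995)]{kechris}
Kechris, A.~S. (1995). \emph{Classical Descriptive Set Theory}. Springer.

\bibitem[Lloyd(1978)]{lloyd}
Lloyd, N.~G. (1978). \emph{Degree Theory}. Cambridge University Press.

\bibitem[Lu et~al.(2025)]{lu}
Lu, S., Jiang, Z., and Ding, P. (2025). Principal stratification with continuous post-treatment variables: Nonparametric identification and semiparametric estimation. \emph{Journal of the Royal Statistical Society, Series B}, qkaf049.

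\bibitem[Plackett(1965)]{plackett}
Plackett, R.~L. (1965). A class of bivariate distributions. \emph{Journal of the American Statistical Association}, 60:516--522.

\bibitem[Robins and Ritov(1997)]{robinsritov}
Robins, J.~M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine}, 16:285--319.

\bibitem[Robins and Rotnitzky(2001)]{robinsrot}
Robins, J.~M. and Rotnitzky, A. (2001). Comment on ``Inference for semiparametric models: Some questions and an answer.'' \emph{Statistica Sinica}, 11:920--936.

\bibitem[Rockafellar(1970)]{rockafellar}
Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem[Rotnitzky et~al.(2021)]{rotnitzky}
Rotnitzky, A., Smucler, E., and Robins, J.~M. (2021). Characterization of parameters with a mixed bias property. \emph{Biometrika}, 108:231--238.

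\bibitem[Sinkhorn(1967)]{sinkhorn}
Sinkhorn, R. (1967). Diagonal equivalence to matrices with prescribed row and column sums. \emph{American Mathematical Monthly}, 74:402--405.

\bibitem[Tchetgen Tchetgen et~al.(2010)]{tchetgen}
Tchetgen Tchetgen, E.~J., Robins, J.~M., and Rotnitzky, A. (2010). On doubly robust estimation in a semiparametric odds ratio model. \emph{Biometrika}, 97:171--180.

\bibitem[Tong et~al.(2025)]{tong}
Tong, J., Kahan, B., Harhay, M.~O., and Li, F. (2025). Semiparametric principal stratification analysis beyond monotonicity. arXiv:2501.17514.

\bibitem[Yang et~al.(2023)]{yang}
Yang, Q., Wiest, D., Davis, A.~C., Truchil, A., and Adams, J.~L. (2023). Hospital readmissions by variation in engagement in the Health Care Hotspotting trial. \emph{JAMA Network Open}, 6:e2332715.

\bibitem[Ying(2024)]{ying}
Ying, A. (2024). Deepening the understanding of double robustness geometrically. arXiv:2404.13960.

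\end{thebibliography}
\end{document}
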